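# An Interior Point Method with an Active Set Flavor Is PSPACE-Hard to Predict in Three Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Tits has proposed an interior-point method for linear programming whose search direction is computed from the nearest constraints only, and has proved global and local quadratic convergence under nondegeneracy assumptions. We study this method, in exact arithmetic, on problems that satisfy his assumptions for global convergence and have a fixed number of variables and constraints. Only the bit length $L$ grows. The simplex method solves such problems in a bounded number of pivots.

Let the active set consist of the $M$ nearest constraints. We show that, for every $M\ge3$, it is PSPACE-hard to approximate the optimal solution to which the method converges, on problems with three variables and $O(M)$ constraints. With four variables and $M\ge4$, the same holds for every bounded multiplier update and every choice of active sets among the $M$ nearest constraints. With two variables, the method can need $2^{\Theta(L)}$ iterations to reach a fixed tolerance. The sizes $M\ge2$ for which this happens can be any prescribed finite set, while all other sizes need a bounded number of iterations.

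## 1 Introduction and Algorithm Statement

We are concerned with the linear program

$$(P)\qquad \text{minimize }\langle c,x\rangle\quad\text{s.t. }Ax\le b,\quad x\in\mathbb R^n,$$

where $A$ has $m$ rows and $c\neq0$. In [1], building on [2], Tits introduced an affine scaling method for $(P)$, Iteration IPAS. Its direction is computed from an "active set" that contains the $n$ constraints with the smallest slacks. The method was offered as a middle ground between simplex and interior-point methods, and it is a forerunner of the constraint-reduced methods of [3, 4, 5]. In [3] the $M$ nearest constraints are used, and the iteration count is observed to be largely insensitive to $M$.

The question addressed here is how much can be added to the convergence theorems of [1]. Fix $m$ and $n$ and let the bit length $L$ grow. The simplex method then needs $O(1)$ pivots and a path-following method needs $O(L)$ iterations. One might hope that a method lying between the two is also fast, that enlarging its active set does no harm, or at least that its outcome can be predicted. We show that each of these hopes fails.

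- In the plane, IPAS can change its active set $2^{\Theta(L)}$ times. On dual nondegenerate problems of fixed size, this order is the worst possible when $M=n$. Passing from $M$ to $M+1$ can either cause or cure the slowdown (Theorem 2.2 and Proposition 2.3).
- On problems of fixed size, IPAS can carry out any polynomial-space computation and record the answer in the optimal solution it selects. Four variables suffice for all bounded multiplier updates and all choices among the $M$ nearest constraints (Theorem 2.9). Three suffice for the update of [1] with exactly the $M$ nearest constraints (Theorem 2.10).

All the examples use nearly parallel constraints, some of them redundant. None relies on unequal scaling of the rows of $A$.

The closest earlier results concern the simplex method. Disser and Skutella [6] showed that it can implicitly solve NP-hard problems. Adler, Papadimitriou and Rubinstein [7] constructed a pivot rule whose path is PSPACE-complete to predict. Fearnley and Savani [8] proved that finding the optimal solution selected by Dantzig's rule is PSPACE-complete, and we borrow their formulation of the question. These results necessarily use problems of growing dimension. So do the known bad examples for affine scaling trajectories [9] and for path-following methods [10, 11]. We know of no earlier result of this kind for a linear programming method on problems of fixed size.

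Several ingredients are classical. Zigzagging is familiar from feasible direction methods [12]. Encoding computations by counters or by piecewise affine dynamics goes back to [13, 14, 15]. Steps along the kernel of a rank-deficient active set are used deliberately in [4]. Our observation is that a nearly rank-deficient active set forces such a step, in a direction that the designer of the problem can choose.

Let $a_i$ be the $i$th row of $A$ and let $s_i(x)=b_i-a_ix$. The *nearest* constraints at $x$ are those with the smallest slacks $s_i(x)$, ties being broken arbitrarily. Let $S$, $S^0$ and $S^*$ be the feasible, strictly feasible and solution sets. Global convergence is proved in [1] under the following assumptions.

**Assumption A1.** $S^0\neq\emptyset$.

**Assumption A2.** $S^*$ is nonempty and bounded.

**Assumption A2′.** Any $n$ rows of $A$ are linearly independent.

**Assumption A3.** At each point of $S$, the rows of the constraints with zero slack are linearly independent.

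The local analysis in [1] adds Assumptions A4 and A5, which say that the solution is a vertex with positive multipliers.

**Iteration IPAS.**

*Parameters.* $\beta\in(0,1)$, $\lambda_{\max}>0$.

*Data.* $x\in S^0$, $\lambda>0$, and an index set $\Omega$ with $|\Omega|\ge n$.

*Step 1.* With $d_i=\lambda_i/s_i(x)$, set
$$\Delta x=-\Big(\sum_{i\in\Omega}d_i\,a_i^Ta_i\Big)^{-1}c .$$
Set $\bar\lambda_i=d_i\,a_i\Delta x$ for $i\in\Omega$, and $\bar\lambda_i=0$ otherwise.

*Step 2.*

(i) Let $\bar t=\sup\{t:x+t\Delta x\in S\}$. Set $x^+=x+\hat t\Delta x$, where
$$\hat t=\min\{1,\max\{\beta\bar t,\ \bar t-\|\Delta x\|\}\}.\tag{1}$$

(ii) If $\bar\lambda_i<-s_i(x)$ for some $i$, set $\lambda^+=\lambda$. Otherwise set
$$\lambda_i^+=\min\{\lambda_{\max},\max\{\bar\lambda_i,\|\Delta x\|^2\}\}\quad\text{for all }i.\tag{2}$$

(iii) Choose $\Omega^+$ containing the $n$ nearest constraints at $x^+$.

We write IPAS$_M$ for the version in which every active set, including the first, consists of the $M$ nearest constraints. Thus IPAS$_n$ is the basic method of [1], and IPAS$_m$ ignores no constraint. The parameters are arbitrary fixed rationals, and arithmetic is exact.

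Our main tool is the following description of the direction, proved in the appendix.

**Lemma 1.1** *Let $q(v)=\sum_{i\in\Omega}d_i(a_iv)^2$, and let $\bar v$ minimize $q$ subject to $\langle c,v\rangle=-1$. Then*
$$\Delta x=\bar v/q(\bar v).\tag{3}$$
*For each $J\subset\Omega$ such that $|J|=n-1$ and $c^T$ and the $a_j$, $j\in J$, are linearly independent, define $v_J$ by $a_jv_J=0$ for $j\in J$ and $\langle c,v_J\rangle=-1$. Then $\bar v$ is a convex combination of the $v_J$.*

## 2 Worst-Case Analysis

In every example the objective is a positive multiple of the last coordinate $h$, the height. The iterates hover at height about 1 above a family of almost horizontal constraints, the *floors*. An active set made up of floors produces an almost horizontal direction.

Except in Theorem 2.10, the step is then cut short by one of two *walls*, located near $y=\pm\alpha$, where $y$ is the first coordinate. We set
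$$\gamma=\frac{2\beta}{1-\beta},\qquad \alpha=\gamma+4,\qquad\text{so that}\quad\beta(\alpha+\gamma)=2\gamma.\tag{4}$$
A step from $y=\mp\gamma$ that covers the fraction $\beta$ of the way to the opposite wall ends at $y=\pm\gamma$. There the walls are still farther away than the floors.

### 2.1 Zigzagging in the Plane

Fix $K\ge2$, a set $\mathcal M\subset\{2,\dots,K\}$, and a tolerance $\eta\in(0,1/2)$. Let
$$\delta=\frac{\eta}{7K\lambda_{\max}},\qquad\lambda_-=\min\{\lambda_{\max},\delta^2\}.$$
Choose, in this order, integers
$$\kappa\ge4K\lambda_{\max}/\lambda_-,\qquad H>2\kappa^K(\alpha+1),\qquad G>\max\{\kappa^{K+1},\,2(K+1)H/\gamma\}.$$
For $i=1,\dots,K$, let $\ell_i=-\kappa^i$ if $i\in\mathcal M$ and $\ell_i=\kappa^i$ otherwise, and let $\ell_{K+i}=G+i$. Problem $(P_\epsilon)$ is to minimize $h$ over $(y,h)\in\mathbb R^2$ subject to the $m=2K+2$ constraints
$$\begin{aligned}
h+\epsilon(iH+\ell_iy)&\ge0&&(i=1,\dots,K;\text{ right floors}),\\
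h+\epsilon(iH+\ell_{K+i}y)&\ge0&&(i=1,\dots,K;\text{ left floors}),\\
\alpha\pm y-\epsilon h&\ge0&&(\text{walls}).
\end{aligned}$$
In this subsection $\epsilon>0$ is sufficiently small, and implied constants are independent of $\epsilon$.

Feasible points satisfy $|y|\le\alpha+1$. By the choice of $H$, the slacks within each family of floors therefore increase with $i$. By the choice of $G$, all right floors are nearer than all left floors when $y\ge\gamma/2$, and the reverse holds when $y\le-\gamma/2$.

It follows that $S$ is a quadrilateral, bounded by the walls and by floors $1$ and $K+1$, and that no other constraint touches it. No two rows are parallel, and no row is parallel to $c$. Hence all the assumptions of [1] hold, including A4 and A5. The optimal value is negative and is $O(\epsilon)$.

Call an iterate *ordinary* if $\eta/2\le h\le1$, $|y|\ge\gamma/2$, both wall slacks are at least $(1-\beta)\eta/4$, and all $\lambda_i$ lie in $[\lambda_-,\lambda_{\max}]$.

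**Lemma 2.1** *At an ordinary iterate of IPAS$_M$, all $\lambda_i^+$ lie in $[\lambda_-,\lambda_{\max}]$, and the step is of one of two kinds.*

*(i) (Horizontal step.) Suppose $\Omega$ contains no wall. The step is directed toward the left wall if $y>0$ and $M\in\mathcal M$, and toward the right wall otherwise. The slack of that wall is multiplied by $1-\beta$, and $h$ decreases by $\Theta(\epsilon)$.*

*(ii) (Vertical step.) Suppose $\Omega$ contains a wall. Then $h$ decreases by some $\mu\ge\min\{\delta,\beta\eta/3\}$, while $y$ and the wall slacks change by $O(\epsilon\mu)$.*

**Proof.** Every floor has slack $h+O(\epsilon)\ge\eta/3$, and all the $d_i$ are $\Theta(1)$. Hence
$$q(\bar v)\le q((0,-1))\le 6K\lambda_{\max}/\eta+O(\epsilon^2)\le1/\delta .$$
By (3), $\|\Delta x\|\ge|\Delta h|\ge\delta$, which proves the claim on $\lambda^+$. Write $\bar v=(\nu,-1)$.

In case (i),
$$\nu=\frac{\sum_{i\in\Omega}d_i\ell_i}{\epsilon\sum_{i\in\Omega}d_i\ell_i^2}.$$
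The weights of two floors differ by a factor of at most $2\lambda_{\max}/\lambda_-\le\kappa/(2K)$. If $\Omega$ contains a left floor $j$, the numerator is therefore at least $d_jG/2$. Otherwise $y>0$, $M\le K$ and $\Omega=\{1,\dots,M\}$, and the numerator differs from $d_M\ell_M$ by at most $d_M|\ell_M|/2$.

Thus $\nu$ has the stated sign and $|\nu|=\Theta(1/\epsilon)$. The ray along $\bar v$ meets the wall after descending by $\Theta(\epsilon)$, before it meets any floor. Since $\|\Delta x\|\ge\delta|\nu|$, we have $\bar t=O(\epsilon)$, and (1) gives $\hat t=\beta\bar t$.

In case (ii), with sums over the floors $i$ and the walls $j$ in $\Omega$,
$$\nu=\epsilon\,\frac{\sum_i d_i\ell_i+\sum_j\pm d_j}{\epsilon^2\sum_i d_i\ell_i^2+\sum_jd_j}=O(\epsilon).$$
The ray leaves $S$ through a floor, after descending by $h+O(\epsilon)\ge\eta/3$. The claim follows from $\hat t\ge\min\{1,\beta\bar t\}$. ∎

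**Theorem 2.2** *Apply IPAS$_M$, $2\le M\le m$, to $(P_\epsilon)$ from $x^0=(-\gamma,1)$ and $\lambda^0=(\lambda_{\max},\dots,\lambda_{\max})$. The initial objective gap is $1+O(\epsilon)$.*

*(i) If $M\in\mathcal M$, it takes $\Theta(1/\epsilon)$ iterations to bring the gap below $\eta$, and consecutive active sets are disjoint during that time.*

*(ii) If $M\notin\mathcal M$, in particular if $M=m$, it takes a number of iterations that is bounded independently of $\epsilon$.*

**Proof.** A horizontal step gives $y^+=(1-\beta)y\pm\beta\alpha+O(\epsilon)$.

Let $M\in\mathcal M$. Errors in $y$ contract by the factor $1-\beta$. By (4) and induction, $y^k=(-1)^{k+1}\gamma+O(\epsilon)$ as long as $h^k\ge\eta/2$. Indeed, at such a point the wall slacks exceed 3, so the iterate is ordinary and the next step is horizontal. The active set alternates between left and right floors, and each step lowers $h$ by $\Theta(\epsilon)$.

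Let $M\notin\mathcal M$. If $M>2K$, every step from an ordinary iterate is vertical. If $M\le2K$, the first step is horizontal and ends at $y=\gamma+O(\epsilon)$. Every horizontal step goes to the right. It occurs only when the right wall has slack at least $\eta/3$, so it leaves a slack of at least $(1-\beta)\eta/3$. The vertical steps change $y$ and the wall slacks by $O(\epsilon)$ in total. Hence the iterates stay ordinary while $h\ge\eta/2$.

Each horizontal step lowers the slack of the right wall by at least $\beta\eta/3$, and each vertical step lowers $h$ by at least $\min\{\delta,\beta\eta/3\}$. So $h<\eta/2$ after $O(1)$ steps, and the gap is then below $\eta$. ∎

When $1/\epsilon$ is an integer, $(P_\epsilon)$ has bit length $L=\Theta(\log(1/\epsilon))$, so the count in (i) is $2^{\Theta(L)}$. For the basic method, take $K=2$ and $\mathcal M=\{2\}$, which gives six constraints. The next result, proved in the appendix, shows that this number of changes of active set is of the largest possible order.

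**Proposition 2.3** *Fix $m$ and $n$. Suppose that A1–A3 and A2′ hold, and that $c^T$ is not in the span of any $n-1$ rows of $A$. If the problem and $(x^0,\lambda^0)$ are rational, of total bit length $L$, then IPAS$_n$ changes its active set at most $2^{O(L)}$ times.*

### 2.2 Hardness of Prediction

We now let the iterates do arithmetic as they zigzag. We begin by putting a PSPACE-hard problem in a convenient form.

Fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space. Pad its configurations to a common length $N-2$, with the state attached to the scanned symbol, and write them consecutively as $\#C_0\#C_1\#\cdots$. Each letter is determined by the three letters around the corresponding position in the previous configuration. The resulting sequence therefore satisfies
$$w_{k+N}=\psi(w_k,w_{k+1},w_{k+2})$$
for a fixed function $\psi$ on a fixed alphabet $\{0,\dots,B-1\}$. We may assume that acceptance and rejection are signaled by two letters, *yes* and *no*. Given $w=w_1\cdots w_N=\#C_0\#$, it is PSPACE-hard to decide which of these letters occurs first. We call this letter the *answer* for $w$.

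Let $W=B^N$. Define a walk on the points $(p,r)\in\mathbb Z^2$ by the table below. In its first three lines, $w',w'',w'''$ are the leading digits of $p$, written with $N$ digits in base $B$.

| Position | Displacement |
|---|---|
| $0\le p<W$, $w'$ neither *yes* nor *no* | $(W-w'W/B,\ \psi(w',w'',w'''))$ |
| $0\le p<W$, $w'=$ *yes* | $(3W,\ 1)$ |
| $0\le p<W$, $w'=$ *no* | $(3W,\ -1)$ |
| $p=W$ | $(W,\ 0)$ |
| $W<p<2W$ | $(-1,\ B)$ |
| $2W\le p<3W$, $r\ge1$ | $(1,\ -1)$ |
| $2W\le p<3W$, $r\le0$ | $(-2W,\ 0)$ |
| $p\ge3W$ | stop |

Let $(p_k,r_k)$ be the walk started at $(X,0)$, where $X$ is the integer with digits $w_1\cdots w_N$.

**Lemma 2.4** *The walk stays in $[0,4W)\times[-1,W)$ and stops after $T=O(W^2)$ steps. Moreover $r_T=1$ if the answer is yes, and $r_T=-1$ if it is no.*

**Proof.** Let $X$ encode $N$ consecutive letters, the first of which, $w'$, is neither *yes* nor *no*. Put $X'=X-w'W/B$. The next window of $N$ letters is encoded by $X^+=BX'+\psi(w',w'',w''')$. From $(X,0)$ the walk passes through
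$$(W+X',\psi(w',w'',w''')),\quad(W,X^+),\quad(2W,X^+),\quad(2W+X^+,0),\quad(X^+,0)$$
in at most $2W+3$ steps. There are only $W$ windows, and none can repeat before the answer becomes the leading digit. One more step then ends the walk. ∎

The next lemma, proved in the appendix, lets us prescribe the direction taken above each floor. It replaces the floor by a *bundle* of $M$ almost identical constraints.

**Lemma 2.5** *Fix $n$, $M\ge n$, and the number of constraints in a rational "nominal" system. Let $c$ be the last coordinate vector, and let nominal constraint $0$ have row $-c^T$. Suppose that some of the other constraints, indexed by $F$ and with rows $\tilde a_F$, come with rational $\rho_F>0$ and rational vectors $v_F$ such that*
$$\tilde a_Fv_F=0,\qquad\langle c,v_F\rangle=-1.$$
*Given a rational $\xi\in(0,1)$, one can compute in polynomial time a rational $\omega>0$ and a rational system $Ax\le b$ with the following properties. The system has a bundle $I_F$ of $M$ constraints for each $F$, and one constraint for each remaining nominal constraint.*

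*(i) Each $(a_i,b_i)$ is within $\xi$ of its nominal value, constraint $0$ is unchanged, and A2′ and A3 hold.*

*(ii) If $\Omega\subset I_F\cup\{0\}$ and $|\Omega|\ge n$, then $\|\bar v-v_F\|\le\xi$ for all positive weights $d_i$.*

*(iii) The number $q_F=\min\{\sum_{i\in I_F}(a_iv)^2:\langle c,v\rangle=-1\}$ satisfies $q_F\le\xi$ and $|q_F\rho_F/\omega-1|\le\xi$.*

We now build a problem in the four variables $x=(u,h)$, where $u=(y,p,r)$. From here on, implied constants depend only on the machine, $M$, $\beta$ and $\lambda_{\max}$. By padding, we may take $W$ as large as needed. Set
$$\epsilon=W^{-8},\qquad\xi=W^{-20}.$$
Let $E$ consist of the $B^3+3$ numbers
$$jW/B^3-\tfrac12\quad(j=1,\dots,B^3),\qquad W+\tfrac12,\qquad2W-\tfrac12,\qquad3W-\tfrac12 .$$
With $G$ a large constant multiple of $W$, define the concave function
$$\Phi(u)=\min\{Gy,-Gy\}+p+\sum_{\theta\in E}\min\{p-\theta,0\}+\min\{r-\tfrac12,0\}.\tag{5}$$
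The planes $y=0$, $r=1/2$ and $p=\theta$, $\theta\in E$, cut $\mathbb R^3$ into $4(B^3+4)$ cells. Let $\phi_F$ be the affine function that agrees with $\Phi$ on the cell $F$.

Call $F$ *terminal* if $p>3W-1/2$ in it, and in that case put $u_F=(0,1,0)$. Every other cell has a sign $\sigma$ of $y$ and a single displacement $(\Delta p,\Delta r)$ from the table, and we put $u_F=(-2\sigma\gamma,\Delta p,\Delta r)$. In both cases let
$$\rho_F=\epsilon\langle\nabla\phi_F,u_F\rangle,\qquad v_F=(u_F/\rho_F,\,-1).\tag{6}$$
For a terminal cell, $\rho_F=\epsilon$. For the other cells, $\rho_F=\epsilon(2G\gamma+O(W))$, which is positive and $\Theta(\epsilon W)$ by the choice of $G$.

The nominal problem is to minimize $h$ subject to the floors
$$h+\epsilon\phi_F(u)\ge0\quad\text{for all cells }F,$$
and the box constraints
$$|y|\le\alpha,\qquad|p|\le10/\epsilon,\qquad|r|\le10/\epsilon,\qquad-3\le h\le5 .$$
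Constraint $0$ is $h\ge-3$. Lemma 2.5 turns this into a problem $(P_w)$ with $m=4(B^3+4)M+8$ constraints, in time polynomial in $N$. The perturbed box is bounded, and
$$x^0=(-\gamma,p_0,r_0,1)$$
is strictly feasible. Thus A1–A3 and A2′ hold.

**Lemma 2.6** *Let $x=(u,h)$, with $u\in F$ and $h\ge-3$. Suppose that the two arguments of each minimum in (5) differ by at least $1/4$, that $3/4\le h+\epsilon\phi_F(u)\le2$, and that the box constraints other than $0$ have nominal slack at least $3$. Then $s_i(x)\ge1/2$ for all $i\ne0$, and the $M$ nearest constraints belong to $I_F\cup\{0\}$. If $h\ge0$, they are exactly those of $I_F$.*

**Proof.** Each $\phi_{F'}$ arises by selecting one argument from each minimum in (5). If $F'\neq F$, the larger argument is selected at least once. So the nominal slack of floor $F'$ exceeds that of floor $F$ by at least $\epsilon/4$. Since $x$ lies in the nominal box, actual and nominal slacks differ by $O(\xi/\epsilon)=o(\epsilon)$. The claims follow. ∎

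Call a sequence started at $x^0$ an *$M$-local run* if it is generated by Steps 1 and 2(i) with

- arbitrary multipliers $\lambda_i^k\in(0,\lambda_{\max}]$, and
- arbitrary sets $\Omega^k$ of at least $n$ of the $M$ nearest constraints at $x^k$.

Every run of IPAS$_{M'}$ with $n\le M'\le M$ and $\lambda_i^0\le\lambda_{\max}$ is of this kind. The definition also allows the size of the active set to vary, and (2) to be replaced by any other positive update capped at $\lambda_{\max}$.

**Proposition 2.7** *Let $\tilde u^k=((-1)^{k+1}\gamma,p_k,r_k)$. Every $M$-local run on $(P_w)$ satisfies, for $k\le T$,*
$$\|u^k-\tilde u^k\|\le W^{-1/2},\qquad|h^k-1|\le W^{-4}.\tag{7}$$

**Proof.** The claim holds for $k=0$. Suppose it holds up to some $k<T$. Let $F$ be the cell of $\tilde u^k$, let $\sigma=(-1)^{k+1}$, and put $e_k=\sigma y^k-\gamma$.

By Lemma 2.6, $\Omega^k\subset I_F$. By Lemma 2.5(ii), $\Delta x^k$ is a positive multiple of
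$$\rho_F\bar v=(u_F+O(\xi),\,-\rho_F).$$
Consider the points $x^k+\mu\rho_F\bar v$ with $0\le\mu\le2/\beta$. Their coordinates are $O(W)$, and all floors have slack $1+O(W^{-4})$ there. The only constraint that can be violated is the wall near $y=-\sigma\alpha$. Its slack is
$$\alpha+\gamma+e_k-2\gamma\mu+O(\xi W).$$
By (4), the largest feasible value $\bar\mu$ of $\mu$ satisfies
$$\beta\bar\mu=1+\frac{\beta e_k}{2\gamma}+O(\xi W).$$

The weights $d_i$ are at most $2\lambda_{\max}$, so Lemma 2.5(iii) gives $q(\bar v)\le2\lambda_{\max}\xi$. By (3), $\|\Delta x^k\|\ge1/(2\lambda_{\max}\xi)$. Hence $\bar t=O(\xi W)$, and (1) gives $\hat t=\beta\bar t$. It follows that
$$u^{k+1}=u^k+\Big(1+\frac{\beta e_k}{2\gamma}\Big)u_F+O(\xi W^2),\qquad h^{k+1}=h^k-O(\epsilon W).\tag{8}$$

These estimates hold at all earlier steps as well, with the same constants. The first coordinate of (8) reads $e_{k+1}=-(1-\beta)e_k+O(\xi W^2)$. Since $e_0=0$, we get $e_j=O(\xi W^2)$ uniformly for $j\le k$. As $\tilde u^{k+1}=\tilde u^k+u_F$, each step adds $O(\xi W^3)$ to the error in $u$. Summing over at most $T=O(W^2)$ steps,
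$$\|u^{k+1}-\tilde u^{k+1}\|=O(W^{-15}),\qquad|h^{k+1}-1|=O(W^{-5}).$$
This proves (7) for $k+1$. ∎

Once the walk has stopped, the iterates slide parallel to a terminal floor until they approach constraint $0$.

**Lemma 2.8** *Every $M$-local run on $(P_w)$ converges to a point $x^*\in S^*$. The coordinates of $x^*$ other than $p$ and $h$ differ from those of $x^T$ by $O(\xi)$.*

**Proof.** Let $F$ be the terminal cell containing $u^T$, and let
$$Z=\{x^T+\mu v:\ 0\le\mu\le h^T+3,\ \ \|v-v_F\|\le\xi,\ \ v_n=-1\}.$$
This is a convex cone with apex $x^T$, truncated at $h=-3$. On $Z$, the coordinate $p$ exceeds its value at $x^T$ by an amount in $[0,5/\epsilon]$. The other coordinates of $u$, and the nominal slack of floor $F$, vary by $O(\xi)$. Hence Lemma 2.6 applies throughout $Z$.

If $x^k\in Z$, then $\Omega^k\subset I_F\cup\{0\}$, so $\|\bar v-v_F\|\le\xi$. The ray from $x^k$ along $\bar v$ therefore stays in $Z$ until it meets constraint $0$. By induction $x^k\in Z$ for all $k\ge T$, and each step lowers $s_0=h+3$ by at least $\min\{|\Delta h|,\beta s_0\}$.

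If $s_0$ were bounded away from zero, the weights $d_i$ would be bounded. By (3), $|\Delta h|$ would then be bounded away from zero, a contradiction. Thus $h^k\to-3$, which is therefore the optimal value. Finally,
$$\|x^{k+1}-x^k\|\le(\|v_F\|+\xi)(h^k-h^{k+1}),$$
so the sequence converges, and its limit lies in $Z$. ∎

**Theorem 2.9** *Fix $M\ge4$. From $w$ one can compute in polynomial time a problem with $4$ variables and $4(B^3+4)M+8$ constraints, satisfying A1–A3 and A2′, and a point $x^0\in S^0$, with the following property. Every $M$-local run converges to an optimal solution whose third coordinate is within $1/4$ of $1$ if the answer for $w$ is yes, and within $1/4$ of $-1$ otherwise. In particular, deciding the sign of that coordinate is PSPACE-hard.*

**Proof.** Combine Lemma 2.4, Proposition 2.7 and Lemma 2.8. ∎

So far the walls have set the length of the steps. If the multipliers are known, that length can be set by the bundles instead, which saves one variable.

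**Theorem 2.10** *Fix $M\ge3$. From $w$ one can compute in polynomial time a problem with $3$ variables and $4(B^3+4)M+6$ constraints, satisfying A1–A3 and A2′, and a point $x^0\in S^0$, with the following property. IPAS$_M$, started at $x^0$ with all $\lambda_i^0=\lambda_{\max}$, converges to an optimal solution, and the answer for $w$ can be read off from any point within $1/2$ of that solution. Hence approximating the limit to within $1/2$ is PSPACE-hard.*

**Proof.** We merge $r$ and the sign $\sigma$ into one coordinate $z=r+2\sigma W$. Let $u=(p,z)$ and $\tilde u^k=(p_k,\ r_k+2(-1)^{k+1}W)$. With $G$ now a large constant, replace (5) by
$$\Phi(u)=\min\{Gz,-Gz\}+p+\sum_{\theta\in E}\min\{p-\theta,0\}+\sum_{\sigma=\pm1}\min\{z-2\sigma W-\tfrac12,0\}.$$
The four intervals of $z$ correspond to the two signs $\sigma$ and to the cases $r\le0$ and $r\ge1$. So the cells correspond to the previous ones.

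Put $u_F=(1,0)$ for terminal cells and $u_F=(\Delta p,\ \Delta r-4\sigma W)$ for the others, and define $\rho_F$ and $v_F$ by (6). Again $\rho_F=\epsilon$ for terminal cells, and $\rho_F$ is positive and $\Theta(\epsilon W)$ otherwise. Apply Lemma 2.5 to the floors $h+\epsilon\phi_F(u)\ge0$ and the box $|p|,|z|\le10/\epsilon$, $-3\le h\le5$. Let $x^0=(\tilde u^0,1)$.

Take the objective to be $\lambda_{\max}\omega h$. If $\bar v$ still denotes the minimizer of $q$ among vectors with last coordinate $-1$, then (3) becomes
$$\Delta x=\lambda_{\max}\omega\,\bar v/q(\bar v).$$

We show by induction that, for $k\le T$, (7) holds and all $\lambda_i^k$ equal $\lambda_{\max}$. Suppose this is so up to some $k<T$, and let $F$ be the cell of $\tilde u^k$. Lemma 2.6 holds with the same proof and gives $\Omega^k=I_F$. The slacks in this bundle are $1+O(W^{-4})$, so
$$q(\bar v)=\lambda_{\max}q_F\,(1+O(W^{-4})).$$
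By parts (ii) and (iii) of Lemma 2.5,
$$\Delta x^k=(1+O(W^{-4}))\,\rho_F\bar v=\big(u_F+O(W^{-3}),\ -O(\epsilon W)\big).$$
The point $x^k+\Delta x^k/\beta$ is feasible, since its height is $1+o(1)$ and its other coordinates are $O(W)$. So $\beta\bar t\ge1$ and $\hat t=1$. Also $\|\Delta x^k\|^2\ge W^2\ge\lambda_{\max}$, so both branches of Step 2(ii) leave the multipliers at $\lambda_{\max}$. Summing over $O(W^2)$ steps gives an error of $O(W^{-1})$ in $u$ and of $O(W^{-5})$ in $h$. This completes the induction.

The proof of Lemma 2.8 now applies without change. The limit is optimal, and its coordinate $z$ is within $1/4$ of $r_T+2W$ or of $r_T-2W$. An approximation to within $1/2$ therefore determines $r_T$. ∎

**Remark 1.** Asking which solution is reached requires more than one solution, so the last two examples do not satisfy A4 and A5. The trajectory remains hard to predict when they hold. In the last stage of the proof of Lemma 2.5, perturb constraint $0$ too, and require that $c^T$ lie outside the span of any $n-1$ rows. Then A4 and A5 hold, and the proofs of (7) are unaffected. The first iterate with $p>3W-1/2$ is $x^T$, so approximating it to within $1/2$ is PSPACE-hard.

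**Remark 2.** The rows have norm $1+O(\epsilon^2)$ in Section 2.1 and $1+O(\epsilon^2W^2)$ in Section 2.2. All comparisons between floors that we used have margins of order at least $\epsilon$. The three theorems therefore remain true if constraints are ranked by Euclidean distance instead of slack.

## 3 Conclusion

The convergence theorems of [1] cannot be supplemented by a polynomial iteration bound, even for two variables and six constraints. Nor is the iteration count monotone in the size of the active set. In three variables, finding the solution that the method will select is PSPACE-hard on problems of fixed size. In four variables this persists under every bounded multiplier update, and under every enlargement heuristic that stays among the $M$ nearest constraints.

Our results do not cover rules that select constraints by a slack threshold, or regularized and predictor-corrector directions, as in [4, 5]. They do support such safeguards: in the planar example, every ordinary iterate whose active set contains a wall makes progress independent of $\epsilon$. We do not know whether prediction is already hard in two variables, and we make no claim that the general prediction problem belongs to PSPACE.

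## 4 Appendix: Some Proofs

We use the following known consequence of the Cauchy–Binet formula [16].

**Lemma A.1.** *Let $C$ have $k$ columns and rank $k$. For any positive weights, the weighted least squares solution of $Cz=g$ is a convex combination of the solutions of the nonsingular $k\times k$ subsystems.*

**Proof of Lemma 1.1.** Let $Q=\sum_{i\in\Omega}d_ia_i^Ta_i$, which is positive definite by A2′. The minimizer satisfies $Q\bar v=-\mu c$ for some $\mu$. Taking the inner product with $\bar v$ gives $\mu=q(\bar v)$, and (3) follows.

Parametrize the hyperplane $\langle c,v\rangle=-1$ affinely by $\mathbb R^{n-1}$. Minimizing $q$ is then a weighted least squares problem of full column rank $n-1$. Its nonsingular square subsystems are given by the sets $J$ in the statement, and their solutions are the $v_J$. Lemma A.1 completes the proof. ∎

**Proof of Proposition 2.3.** Write $a\lesssim b$ for $a\le2^{O(L)}b$. The iterates lie in the level set
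$$X=\{x\in S:\langle c,x\rangle\le\langle c,x^0\rangle\},$$
which is a polytope by A2. Thus $\|x\|$, the $s_i$ and the $\lambda_i$ are all $\lesssim1$. For $i\in\Omega$ we have $\bar\lambda_i=-\langle c,z\rangle$, where $z$ is the weighted least squares solution of the equations $a_iz=1$ and $a_jz=0$, $j\in\Omega\setminus\{i\}$. By Lemma A.1, $|\bar\lambda_i|\lesssim1$.

Given $n+1$ constraints, the minimum over $X$ of their largest slack is positive by A3. It is the value of a linear program of bit length $O(L)$. So there is $\rho\gtrsim1$ such that at most $n$ slacks are below $\rho$ at any point of $X$.

By the assumption on $c$, the solution $x^*$ is unique. The other vertices of $X$ have objective gap $\gtrsim1$, so $\|x-x^*\|\lesssim\langle c,x-x^*\rangle$ on $X$. Hence there is $\eta\gtrsim1$ such that, once the gap is at most $\eta$, the $n$ constraints that are tight at $x^*$ have slacks below $\rho$. The active set is constant from then on. It remains to consider the iterations with gap greater than $\eta$.

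We first bound the multipliers from below. By Step 1, $|\bar\lambda_i|s_i\lesssim\|\Delta x\|$ for all $i$. When (2) is applied we have $\bar\lambda_i\ge-s_i$, so each negative $\bar\lambda_i$ satisfies $\bar\lambda_i^2\lesssim\|\Delta x\|$. Since $A^T\bar\lambda=-c$,
$$\eta<\sum_i\bar\lambda_i\big(s_i(x)-s_i(x^*)\big)\lesssim\|\Delta x\|+\|\Delta x\|^{1/2}.$$
Thus $\|\Delta x\|\gtrsim1$ at each such update, and $\lambda_i\gtrsim1$ throughout.

Next we bound the progress per iteration. For $i\in\Omega$, $|a_i\Delta x|=|\bar\lambda_i|s_i/\lambda_i\lesssim s_i$, so $\|\Delta x\|\lesssim1$ by A2′. For $i\notin\Omega$, $s_i\ge\rho$. Together these give $\bar t\gtrsim1$, hence $\hat t\gtrsim1$. Moreover $-\langle c,\Delta x\rangle=q(\Delta x)\gtrsim\|\Delta x\|^2$. So each iteration lowers the objective by an amount $\gtrsim\|\Delta x\|^2$.

Finally, the distance from $c^T$ to the span of any $n-1$ rows is $\gtrsim1$. Hence $|\bar\lambda_i|\gtrsim1$ for all $n$ indices in $\Omega$. Their slacks are therefore $\lesssim\|\Delta x\|$, both at $x$ and at $x^+$. If the active set changes, one of these slacks is at least $\rho$ at $x^+$, so $\|\Delta x\|\gtrsim1$. Each change thus lowers the objective by $\gtrsim1$, and the initial gap is $\lesssim1$. ∎

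**Proof of Lemma 2.5.** We use two elementary facts. A nonzero polynomial of degree $D$ does not vanish on all of a grid with $D+1$ values per coordinate. Also, suppose a fixed rational function is defined at a rational point. To keep its value within a given rational tolerance, it suffices to move the point by at most $2^{-P}$, with $P$ polynomial in the bit lengths of the point and of the tolerance.

All degrees and numbers of variables below are fixed. Every choice can therefore be made in polynomial time. The construction has three stages.

*Stage 1.* For each $F$, choose $M$ rational rows orthogonal to $v_F$ and within $\xi/3$ of $\tilde a_F$, any $n-1$ of which are linearly independent. Give them the nominal right-hand side, and let $A_F$ be the matrix they form.

Any set $J$ of $n-1$ of these rows spans $v_F^\perp$. Since $\langle c,v_F\rangle=-1$, these rows and $c^T$ are linearly independent, and $v_J=v_F$. Choose a rational $\xi'\in(0,\xi/3]$ such that moving each row by at most $2\xi'$ preserves this independence and moves every $v_J$ by at most $\xi$.

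*Stage 2.* Since $A_F$ has rank $n-1<M$, there is a nonzero rational vector $g_F$ with $g_F^TA_F=0$. Replace $A_F$ by $A_F+\zeta_Fg_Fc^T$, with $\zeta_F>0$ to be chosen. If $\langle c,v\rangle=-1$, then
$$\|(A_F+\zeta_Fg_Fc^T)v\|^2=\|A_Fv\|^2+\zeta_F^2\|g_F\|^2 .$$
The minimum is attained at $v_F$, so now $q_F=\zeta_F^2\|g_F\|^2$.

Let $\omega=\tfrac12\xi'^2\min_F\rho_F$, and choose rational $\zeta_F$ such that $|q_F\rho_F/\omega-1|\le\xi/2$. Each row moves by at most $\sqrt{q_F}\le\xi'$.

*Stage 3.* Move each $(a_i,b_i)$, $i\ne0$, by at most $\xi'$, so that all minors of order $n$ of $A$ and all minors of order $n+1$ of $[A\ b]$ are nonzero. This is possible because $a_0\neq0$, so each of these minors is a nonzero polynomial in the other entries. Take the perturbation small enough that each $q_F$ changes by a relative amount of at most $\xi/4$.

The first condition on the minors is A2′. The second implies that no $n+1$ constraints are tight at one point, which with A2′ gives A3. Each row has moved by at most $\xi/3+2\xi'\le\xi$ in total. This proves (i), and (iii) follows from the choices in Stages 2 and 3.

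For (ii), note that $a_0=-c^T$, so no set $J$ in Lemma 1.1 contains the index $0$. Hence $\bar v$ is a convex combination of vectors $v_J$ with $J\subset I_F$, each of which is within $\xi$ of $v_F$. ∎

## References

[1] A. L. Tits, An interior point method for linear programming, with an active set flavor, Technical Report 99-47, Institute for Systems Research, University of Maryland, 1999.

[2] A. L. Tits and J. L. Zhou, A simple, quadratically convergent interior point algorithm for linear programming and convex quadratic programming, Technical Report 93-53, Institute for Systems Research, University of Maryland, 1993.

[3] A. L. Tits, P.-A. Absil and W. P. Woessner, Constraint reduction for linear programs with many inequality constraints, *SIAM J. Optim.* 17 (2006), 119–146.

[4] L. B. Winternitz, A. L. Tits and P.-A. Absil, Addressing rank degeneracy in constraint-reduced interior-point methods for linear optimization, *J. Optim. Theory Appl.* 160 (2014), 127–157.

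[5] M. P. Laiu and A. L. Tits, A constraint-reduced MPC algorithm for convex quadratic programming, with a modified active set identification scheme, arXiv:1810.09243.

[6] Y. Disser and M. Skutella, The simplex algorithm is NP-mighty, *Proc. SODA*, 2015.

[7] I. Adler, C. Papadimitriou and A. Rubinstein, On simplex pivoting rules and complexity theory, *Proc. IPCO*, 2014, 13–24.

[8] J. Fearnley and R. Savani, The complexity of the simplex method, *Proc. STOC*, 2015; arXiv:1404.0605.

[9] N. Megiddo and M. Shub, Boundary behavior of interior point algorithms in linear programming, *Math. Oper. Res.* 14 (1989), 97–146.

[10] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, arXiv:1708.01544.

[11] X. Allamigeon, S. Gaubert and N. Vandame, No self-concordant barrier interior point method is strongly polynomial, *Proc. STOC*, 2022, 515–528.

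[12] P. Wolfe, On the convergence of gradient methods under constraint, *IBM J. Res. Develop.* 16 (1972), 407–411.

[13] M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[14] P. Koiran, M. Cosnard and M. Garzon, Computability with low-dimensional dynamical systems, *Theoret. Comput. Sci.* 132 (1994), 113–128.

[15] E. Asarin, O. Maler and A. Pnueli, Reachability analysis of dynamical systems having piecewise-constant derivatives, *Theoret. Comput. Sci.* 138 (1995), 35–65.

[16] A. Ben-Tal and M. Teboulle, A geometric property of the least squares solution of linear equations, *Linear Algebra Appl.* 139 (1990), 165–170.
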